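# Sharp Limits of Interval Sensitivity Analysis for Bottleneck Assignment under Independent Perturbations

Claude

*Autonomous unpublished manuscript*

**Abstract.** An array of allowable intervals certifies that a bottleneck assignment survives simultaneous perturbations of its weights. We determine how conservative the best such certificate can be. Suppose there are $m$ tasks, the perturbations are independent and continuous, and the assignment remains optimal with probability at least $1-\varepsilon$, for a fixed $0<\varepsilon\le 1/2$. In the worst case, the best array contains the perturbation with probability $2^{-(1+o(1))m/\log_2 m}$. This guarantee is attained by minimum cuts and rests on an inequality for two-terminal network reliability. If the intervals must contain zero, as in earlier work, the worst case is $2^{-\Theta(m^2)}$ for square problems with a unique optimum and median-zero perturbations. For uniform perturbations, we approximate the best array within a factor $O(m)$. A polynomial-time factor $m^{1-\delta}$, for any fixed $\delta>0$, would give a constant-factor approximation for feedback arc set.

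## 1. Introduction

The bottleneck assignment problem (BAP) asks for a matching of agents to tasks whose heaviest edge is as light as possible. It models teams that work in parallel and finish when their slowest member does. The weights are usually estimates, so one would like to know which errors leave a chosen assignment optimal.

Michael, Wood, Manzie and Shames (2021) answer this with one interval for each weight. If every perturbation lies in its interval, the assignment is still optimal. Under a uniqueness assumption, they construct the lexicographically largest array of such intervals. They note that the test is sufficient but not necessary, and they ask about other notions of the largest array.

We ask how much any other choice of array could achieve. We draw the perturbation at random and measure an array by the probability that its test accepts. An upper bound on this probability over all allowable arrays applies to every notion of largest and every algorithm.

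### 1.1 Literature Review

The stability radius gives one common bound for all perturbations (Sotskov et al., 1995; Chakravarti and Wagelmans, 1998). Friedlander (2026) studies stability radii under random costs. Separate intervals for the BAP were developed by Michael et al. (2019, 2021), and a similar analysis of auction algorithms is given by Clinch et al. (2023). Wood and Kamgarpour (2023) use the lexicographic intervals as a stopping test in path planning. In their case study these intervals give a certificate where uniform intervals do not. Tolerance boxes of maximum volume were considered for linear programs by Wang and Huang (1993). We know of no earlier worst-case bound on the acceptance probability of the best interval test for the BAP.

Our question leads to network reliability. If an undirected network with independent edge failures is disconnected with constant probability, then some cut fails with inverse polynomial probability (Karger, 1999; see also Alon, 1995). This is false for two fixed terminals. Disjoint paths give a counterexample, whose connection event is the tribes function of Ben-Or and Linial (1985). We prove that this example is extremal, to first order in the exponent, among all digraphs and all arc probabilities. Bounds from disjoint paths (Brecht and Colbourn, 1988) are weak when every individual path is unlikely, so we use a fractional flow. Turning a flow into a random path is a standard device in percolation (Lyons and Peres, 2016), and we combine it with an exponential supermartingale.

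Table 1 summarises the worst-case acceptance probability of the best array. In every row, the perturbations are independent and continuous, and the property being certified holds with probability at least $3/4$. Logarithms written $\log$ have base 2.

**Table 1. Worst-case acceptance probability with $m$ tasks.**

| Certified property | Arrays | Further conditions | Probability |
|---|---|---|---|
| Assignment is optimal (Theorem 2) | All | None | $2^{-(1+o(1))m/\log m}$ |
| Assignment is optimal (Theorem 4) | Containing zero | Square, unique optimum, median zero | $2^{-\Theta(m^2)}$ |
| Edge is a bottleneck (Theorem 1) | All | Square | $2^{-(1+o(1))m\log m}$ |

The first row is the main result. The lexicographic assignment intervals of Michael et al. (2021) belong to the class in the second row.

### 1.2 Organisation of Paper

Section 2 states the problems and relates exclusive sets to cuts. Section 3 treats edge sensitivity, where a counting argument suffices. Section 4 proves the main result on assignment sensitivity. Section 5 concerns finding the best array for a given instance, and Section 6 concludes.

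## 2. Preliminaries and Problem Formulation

There are $n$ agents and $m$ tasks, with $n\ge m\ge2$. The problem is *square* if $n=m$. An edge $(k,j)\in\mathcal E$ joins agent $k$ to task $j$, and $W=(w_e)_{e\in\mathcal E}$ gives real nominal weights. An *assignment* is a matching that covers every task, and its cost is its largest weight. A *bottleneck edge* is a heaviest edge of an optimal assignment.

Fix an assignment $\Pi$ that is optimal for $W$, and number the agents so that $\Pi=\{(j,j):1\le j\le m\}$. A perturbation $P$ gives weights $X=W+P$. We call the edges of $\Pi$ *diagonal* and abbreviate the subscript $(j,j)$ to $j$.

An *array* $\Lambda$ gives each entry of $P$ a nonempty closed interval, which may be unbounded. We describe it by the corresponding intervals $[l_e,u_e]$ for the weights $X_e$.

**Definition 1 (Allowable Arrays).** An array $\Lambda$ is *allowable* if $\Pi$ is optimal for $W+P$ for all $P\in\Lambda$. It is *edge allowable* for $e^*$ if $e^*$ is a bottleneck edge for all such $P$. It is *anchored* if $0\in\Lambda$.

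Michael et al. (2021) consider anchored arrays. We allow all arrays unless stated otherwise.

**Assumption 1.** The entries of $P$ are independent real random variables with continuous distribution functions.

**Definition 2 (Failure and Acceptance).** The *failure probability* of an instance is the probability that $\Pi$ is not optimal for $X$. The *acceptance probability* of an array is $\alpha(\Lambda)=\Pr(P\in\Lambda)$. Let $\alpha^*$ be the supremum of $\alpha(\Lambda)$ over allowable arrays.

**Problem 1.** Determine $\beta(m,\varepsilon)$, the infimum of $\alpha^*$ over instances with $m$ tasks that satisfy Assumption 1 and have failure probability at most $\varepsilon$.

**Problem 2.** For a given instance, find an allowable array whose acceptance probability is close to $\alpha^*$.

**Remark 1.** When each $X_e$ is uniform on a bounded range, we may *trim* an array with $\alpha(\Lambda)>0$ by intersecting its intervals with these ranges. Trimming preserves the acceptance probability and both kinds of allowability. Afterwards $l_e<u_e$ for every $e$.

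### 2.1 Exclusive Sets and Cuts

Following Michael et al. (2021), a set $S\subseteq\mathcal E\setminus\{e\}$ is *exclusive* for $e$ if every assignment contains $e$ or an edge of $S$. We obtain such sets from the usual alternating-path digraph.

For a task $i$, let $D_i$ have vertices $1,\dots,m,z$, with source $i$ and sink $z$. Each edge $(k,j)\notin\Pi$ becomes an arc leaving $j$. Its head is $k$ if $k\le m$ and $k\ne i$, and is $z$ otherwise. A *cut* is the set of arcs leaving a vertex set $U$ that contains the source but not the sink. Thus $D_i$ has at most $2^{m-1}$ cuts.

**Lemma 1.**

(a) Every cut of $D_i$ is exclusive for $(i,i)$.

(b) If $Q$ is an $i$–$z$ path in $D_i$, then $Q\cup(\Pi\setminus\{(i,i)\})$ contains an assignment.

(c) If no $i$–$z$ path has all its weights below $b$, then some cut has all its weights at least $b$.

*Proof.* For (a), an assignment avoiding $(i,i)$ and the cut of $U$ would match the tasks in $U$ to agents in $U\setminus\{i\}$, which is impossible.

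For (b), give each task on $Q$ the agent specified by its outgoing arc, and leave the other tasks unchanged. Each task on $Q$ takes the agent released by the next one. The last takes agent $i$ or an unused agent.

For (c), let $U$ be the set of vertices reachable from $i$ by arcs of weight below $b$. ∎

**Definition 3 (Cut Array).** For $a\le b$ and a cut $S$ of $D_i$, the array $\Lambda(i,a,b,S)$ imposes exactly the conditions
$$
X_j\le a\quad(j\ne i),\qquad a\le X_i\le b,\qquad X_e\ge b\quad(e\in S).
$$

These arrays have the shape used by Michael et al. (2021) for edge sensitivity, but need not be anchored. Within such an array, $\Pi$ has cost $X_i$, and by Lemma 1(a) no assignment costs less. So the array is allowable, and it is edge allowable for $(i,i)$.

Give arc $e$ the capacity $c_b(e)=-\log\Pr(X_e\ge b)\in[0,\infty]$, and let $G_i(a)=\prod_{j\ne i}\Pr(X_j\le a)$. Under Assumption 1,
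$$
\alpha(\Lambda(i,a,b,S))=G_i(a)\,\Pr(a\le X_i\le b)\,2^{-c_b(S)}. \tag{1}
$$

We describe square examples by their *exchange digraph*, which has vertices $1,\dots,m$ and an arc $j\to k$ for each edge $(k,j)\notin\Pi$. Assignments other than $\Pi$ correspond to nonempty families of vertex-disjoint directed cycles. We use the following consequence repeatedly.

> **(E)** If $X_j$ is strictly the largest diagonal weight and $j$ lies on a cycle of arcs lighter than $X_j$, then $\Pi$ is not optimal.

## 3. Bottleneck Edge Sensitivity

For edge sensitivity, counting the possible certificates already gives the right exponent.

**Theorem 1.** Consider square instances satisfying Assumption 1.

(a) If $e^*$ is a bottleneck edge of $X$ with probability at least $3/4$, then some edge allowable array has $\alpha(\Lambda)\ge 1/(12\cdot2^{m-1}(m-1)!)$.

(b) There are instances in which a bottleneck edge of $W$ remains one with probability $1-o(1)$, but every edge allowable array has $\alpha(\Lambda)\le(4\ln m/m)^{m-1}$.

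*Proof.* (a) Choose $a<b$ with $\Pr(X_{e^*}\le a)=\Pr(X_{e^*}\ge b)=1/3$. Let $A$ be the event that some assignment containing $e^*$ has all its other weights at most $a$. Let $B$ be the event that no assignment avoiding $e^*$ has all its weights below $b$. Both events are independent of $X_{e^*}$.

The edge $e^*$ is not a bottleneck if $X_{e^*}\le a$ and $A$ fails, or if $X_{e^*}\ge b$ and $B$ fails. Hence $\Pr(A^c)+\Pr(B^c)\le3/4$, so $\Pr(A\cap B)\ge1/4$.

On $A\cap B$, apply Lemma 1(b) and (c) to the assignment supplied by $A$, with $e^*$ in the role of $(i,i)$. This gives a cut whose weights are all at least $b$. There are at most $(m-1)!\,2^{m-1}$ pairs of an assignment containing $e^*$ and a cut. Take the pair most likely to satisfy both conditions. Its cut array also requires $a\le X_{e^*}\le b$, an independent event of probability $1/3$.

(b) Let $\eta=2\ln m/m$. Take an isolated edge $e^*$ of nominal weight $\eta$, with $X_{e^*}$ uniform on $[\eta,2\eta]$. Join all remaining agents and tasks by edges of nominal weight $0$, with $X_e$ uniform on $[0,1]$.

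A balanced random bipartite graph on $2(m-1)$ vertices with edge probability $\eta$ has a perfect matching with probability $1-o(1)$ (Erdős and Rényi, 1964). So $e^*$ remains a bottleneck edge with probability $1-o(1)$.

Trim an edge allowable array and put every weight at its upper endpoint. Then $e^*$ is a heaviest edge of some assignment. The other $m-1$ edges of that assignment have $u_e\le2\eta$, so $\alpha(\Lambda)\le(2\eta)^{m-1}$. ∎

## 4. Bottleneck Assignment Sensitivity

When the assignment is fixed, counting cuts gives an acceptance probability of $2^{-O(m)}$. This is not the right order.

**Theorem 2.** Let $0<\varepsilon\le1/2$ and $L=\log(m/\varepsilon)$.

(a) Suppose Assumption 1 holds, the failure probability is at most $\varepsilon$, and $L\ge10$. Then Algorithm 1 below returns an allowable array with
$$
\alpha(\Lambda)\ \ge\ \frac1{64m}\,2^{-m/(L-2\log L-3)}.
$$

(b) Suppose $K=\lfloor (m-2)/(\lceil L\rceil+1)\rfloor\ge1$. There is a square instance with independent perturbations uniform on $[-1,1]$ in which $\Pi$ is the unique nominal optimum, the failure probability is below $\varepsilon$, and every allowable array has $\alpha(\Lambda)\le2^{-K}$.

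Consequently, as $m\to\infty$ with $\log(1/\varepsilon)=o(m/\log m)$,
$$
\log\frac1{\beta(m,\varepsilon)}=(1+o(1))\,\frac{m}{\log(m/\varepsilon)}.
$$

The last statement follows from (a) and (b), because $L\to\infty$ and $\log m=o(m/L)$. We prove (a) in Sections 4.1 and 4.2, and (b) in Section 4.3.

### 4.1 Bounding the Capacity of an Exclusive Set

The following inequality is the main tool. Apart from the minimum cut, it depends only on the number of vertices.

**Theorem 3.** Let a finite digraph have a source $s$, a sink $z$ and at most $N$ other vertices. Each arc $e$ is independently closed with probability $2^{-c_e}$, where $c_e\in[0,\infty]$, and is otherwise open. Suppose every cut has capacity at least $K$, where $0<K<\infty$. Then, for every $\theta\in(0,1)$,
$$
-\log\Pr(\text{there is no open } s\text{–}z\text{ path})\ \ge\ \theta K\,2^{-N/((1-\theta)K)}. \tag{2}
$$

We need two elementary estimates.

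**Lemma 2.** Let $\tau>0$, $0<h\le\theta<1$ and $r=1-e^{-(1-\theta)\tau}$. Then
$$
e^{-y}+(1-e^{-y})e^{-\tau h}\le e^{-yrh}\qquad(0\le y\le\tau), \tag{3}
$$
$$
-\tau\ln r\le(\ln2)^2/(1-\theta). \tag{4}
$$

*Proof.* See Appendix A. ∎

*Proof of Theorem 3.* We expose the vertices in the order of a flow and track a weighted amount of flow leaving those that have been reached.

*Step 1: reduction to a flow.* Put $\kappa=K\ln2$. By the max-flow min-cut theorem, there is an $s$–$z$ flow $f$ of value $\kappa$ with $f_e\le c_e\ln2$. After cancelling cycles, its support is acyclic.

Closing each arc with probability $e^{-f_e}\ge2^{-c_e}$ can only make disconnection more likely, so we use these probabilities. Delete the arcs and vertices that carry no flow, and merge parallel arcs by adding their flows. Order the remaining vertices topologically as $s=v_0,v_1,\dots,v_k,z$, where $k\le N$. Let $\tau_v=\sum_w f_{vw}$ be the flow leaving $v$. Then $\tau_s=\kappa$, and at an inner vertex $\tau_v$ is also the flow entering $v$.

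*Step 2: vertex weights.* Set $g_z=\theta$. For the other vertices, in reverse order, define
$$
h_v=\sum_w\frac{f_{vw}}{\tau_v}\,g_w,\qquad r_v=1-e^{-(1-\theta)\tau_v},\qquad g_v=r_vh_v.
$$
By induction, $0<h_v\le\theta$.

*Step 3: a supermartingale.* Let $\xi_v$ be the indicator that $v$ is reachable from $s$ by open arcs. With $V_t=\{v_0,\dots,v_t\}$, put
$$
Z_t=\sum_{u\in V_t}\ \sum_{w\notin V_t}\xi_u f_{uw}g_w .
$$
Thus $Z_0=\kappa h_s$.

Let $v=v_t$ with $1\le t\le k$, and condition on the arcs entering $v_1,\dots,v_{t-1}$. This determines $Z_{t-1}$ and $y_v=\sum_u\xi_uf_{uv}\in[0,\tau_v]$. The arcs entering $v$ have not been exposed, so $\xi_v=0$ with conditional probability $e^{-y_v}$. Also,
$$
Z_t-Z_{t-1}=\xi_v\tau_vh_v-y_vr_vh_v.
$$
By (3), the conditional expectation of $e^{-(Z_t-Z_{t-1})}$ is at most 1.

At the end, $Z_k=\theta y_z\le y_z$, where $y_z=\sum_u\xi_uf_{uz}$. Therefore
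$$
\Pr(\xi_z=0)=\mathbb E\,e^{-y_z}\le\mathbb E\,e^{-Z_k}\le e^{-\kappa h_s}. \tag{5}
$$

*Step 4: the weight at the source.* Let $\gamma$ be the random path that starts at $s$ and moves from $v$ to $w$ with probability $f_{vw}/\tau_v$ until it reaches $z$. By flow conservation and induction along the order, it visits $v$ with probability $\tau_v/\kappa$.

Expanding the recursion of Step 2 gives $h_s=\theta\,\mathbb E\prod_v r_v$, where the product is over the inner vertices of $\gamma$. Jensen's inequality and (4) yield
$$
h_s\ \ge\ \theta\exp\Big(\sum_{t=1}^k\frac{\tau_{v_t}}{\kappa}\ln r_{v_t}\Big)\ \ge\ \theta\exp\Big(-\frac{N(\ln2)^2}{(1-\theta)\kappa}\Big)=\theta\,2^{-N/((1-\theta)K)}.
$$
Substituting this in (5) proves (2). ∎

**Remark 2.** Take $K$ internally disjoint paths, each with $N/K$ inner vertices, and let every $c_e=1$. The left side of (2) is then $-K\log(1-2^{-N/K-1})\le K2^{-N/K}$. So the coefficient $1/(1-\theta)$ of $N/K$, which can be taken arbitrarily close to 1, cannot be replaced by a constant below 1.

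### 4.2 Constructing the Intervals

The heaviest edge of $\Pi$ is random, whereas a cut array must name it in advance. The following choice of thresholds loses only a factor $O(m)$ for this.

> **Algorithm 1. Constructing a cut array**
>
> 1. Choose $a$ with $\Pr(\max_jX_j\le a)=1/8$.
> 2. Call $i$ *eligible* if $\Pr(X_i>a)>1/(8m)$. For each eligible $i$, choose $b_i>a$ with $\Pr(a\le X_i\le b_i)=1/(8m)$.
> 3. For each eligible $i$, find a minimum cut $S_i$ of $D_i$ under the capacities $c_{b_i}$.
> 4. Return $\Lambda(i,a,b_i,S_i)$ for an eligible $i$ that minimises $c_{b_i}(S_i)$.

The thresholds exist by continuity. Since $G_i(a)\ge1/8$, equation (1) gives
$$
\alpha(\Lambda(i,a,b_i,S_i))\ge\frac{2^{-c_{b_i}(S_i)}}{64m}. \tag{6}
$$
Let $\varphi_i(b)$ be the probability that $D_i$ has an $i$–$z$ path with all weights below $b$.

**Lemma 3.** If Assumption 1 holds and the failure probability is at most $\varepsilon$, where $\varepsilon\ge0$, then some eligible $i$ has $\varphi_i(b_i)\le4\varepsilon/3$.

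*Proof.* Let $I$ index the largest diagonal weight, which is almost surely unique. Set $b_i=\infty$ for ineligible $i$. Then
$$
\Pr(X_I\le b_I)\le\Pr(X_I\le a)+\sum_i\Pr(a<X_i\le b_i)\le\tfrac14 .
$$
So with probability at least $3/4$, the index $I$ is eligible and $X_I>b_I$.

Condition on diagonal weights for which this holds. By Lemma 1(b), an $I$–$z$ path in $D_I$ with weights below $b_I$ gives an assignment strictly better than $\Pi$. The arc weights are independent of the diagonal, so the conditional failure probability is at least $\varphi_I(b_I)$. Hence $\varepsilon\ge\frac34\min_i\varphi_i(b_i)$, where the minimum is over eligible $i$. ∎

*Proof of Theorem 2(a).* Take $i$ from Lemma 3 and let $K=c_{b_i}(S_i)$. Since $\varphi_i(b_i)<1$, Lemma 1(c) shows that $K$ is finite. By (6), it suffices to prove
$$
K\le \frac{m}{L-2\log L-3},
$$
where the denominator is positive for $L\ge10$. We may assume $K\ge m/L$.

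Call an arc open if its weight is below $b_i$. There is no open path with probability at least $1-4\varepsilon/3\ge2^{-4\varepsilon}$. The last inequality holds at $\varepsilon=0$ and $\varepsilon=1/2$, and between them by convexity. Theorem 3 with $N=m$ and $\theta=1/L$ now gives
$$
2^{m/((1-\theta)K)}\ge\frac{\theta K}{4\varepsilon}\ge\frac{m}{4\varepsilon L^2}.
$$
Taking logarithms,
$$
m/K\ge(1-1/L)(L-2\log L-2)\ge L-2\log L-3. \qquad∎
$$

### 4.3 Constructing a Matching Instance

We embed the disjoint paths of Remark 2 in an assignment problem. An array could make these paths easier to block by imposing a low upper bound on the diagonal. We make that costly by including many diagonal entries that can be the heaviest.

*Proof of Theorem 2(b).* Let $d=\lceil L\rceil$. The exchange digraph has two vertices $s,t$ joined by $K$ internally disjoint $s$–$t$ paths, each with $d$ arcs. The remaining vertices form a set $H$ with
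$$
|H|=m-2-K(d-1)\ge2K.
$$
Add the arcs $t\to h\to s$ for every $h\in H$. The weights are as follows.

| Edges | Nominal weight | Range of $X_e$ |
|---|---|---|
| Arcs of the $K$ paths | 5 | $[4,6]$ |
| Diagonal entries of $H$ | 4 | $[3,5]$ |
| All other edges | 1 | $[0,2]$ |

Every directed cycle contains one of the $K$ paths, so $\Pi$ is the unique nominal optimum. Its perturbed cost is at most 5. A better assignment therefore needs a path with all weights below 5, which exists with probability at most $K2^{-d}<\varepsilon$.

Now take an allowable array with positive acceptance probability, and trim it. Let $h\in H$ maximise $u_h$, and write $u_h=5-\eta$ with $0\le\eta<2$. Put $X_h=u_h$, and put every other weight at its lower endpoint. Then $X_h$ is strictly the largest diagonal weight, and the arcs $t\to h\to s$ are lighter than $X_h$. By (E), each of the $K$ paths contains an arc with $l_e\ge5-\eta$.

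The array thus keeps all $|H|$ diagonal entries at most $5-\eta$, and $K$ distinct path arcs at least $5-\eta$. By independence,
$$
\alpha(\Lambda)\le\Big(1-\frac\eta2\Big)^{|H|}\Big(\frac{1+\eta}2\Big)^K\le2^{-K}e^{\eta(K-|H|/2)}\le2^{-K}. \qquad∎
$$

**Remark 3.** Ties among the nominal weights play no role. A small change of $W$ changes the law of $X$ only slightly in total variation, and does not change which boxes $\prod_e[l_e,u_e]$ are allowable. So the bound $2^{1-K}$ holds on a neighbourhood of $W$, which contains matrices with distinct entries.

**Example 1.** For $m=1000$ and $\varepsilon=0.01$, the construction has $d=17$ and $K=55$. The assignment remains optimal with probability above $0.9995$, but no allowable array accepts with probability above $2^{-55}$. A list of allowable arrays that together accept half of the time must have at least $2^{54}$ members.

**Example 2.** Continuity is needed in Theorem 2(a). Let $m=8q$. Take a set $H$ of $2q$ vertices with diagonal weight 2, and $3q$ disjoint arcs $x_j\to y_j$ on the other vertices. These arcs have nominal weight 2 and independently become 1 or 3 with equal probability. Add all arcs $h\to x_j$ and $y_j\to h$ for $h\in H$. The added arcs and the remaining diagonal entries have weight 1, and nothing else is perturbed.

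An assignment of cost 1 must cover $H$ by disjoint cycles. This is possible exactly when at least $2q$ of the random arcs have weight 1. By Hoeffding's inequality, the failure probability is at most $e^{-q/6}$. An allowable array with $\alpha(\Lambda)>0$ must exclude the value 1 on at least $q+1$ random arcs, so $\alpha(\Lambda)<2^{-m/8}$.

### 4.4 Anchored Intervals

Michael et al. (2021) require $0\in\Lambda$ so that an array cannot be made lexicographically large by translation. Acceptance probability needs no such restriction, and the restriction can be very costly.

**Theorem 4.** Consider square instances that satisfy Assumption 1, in which $\Pi$ is the unique nominal optimum and every entry of $P$ has median zero.

(a) Some anchored allowable array has $\alpha(\Lambda)\ge2^{-m(m+1)/2}$.

(b) Let $r=\lfloor(m-1)/3\rfloor\ge2$. There is such an instance, with perturbations uniform on $[-1,1]$ and failure probability at most $2/r$, in which $\alpha^*\ge1/8$ but every anchored allowable array has $\alpha(\Lambda)\le(3/4)^{r^2}$.

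*Proof.* (a) Let $b$ be the nominal cost of $\Pi$. By uniqueness, the arcs of nominal weight at most $b$ form an acyclic subgraph of the exchange digraph. Fix a topological order of this subgraph. Require $X_j\le b$ on the diagonal and $X_e\ge b$ on every backward arc.

This array is anchored. It is allowable because every cycle has a backward arc. It imposes at most $m(m+1)/2$ independent conditions, each of probability at least $1/2$.

(b) Take a path $h\to v_1\to\dots\to v_r$ and two further disjoint sets $A,B$ of $r$ vertices each. Add all arcs from $v_r$ to $A$, from $A$ to $B$, and from $B$ to $h$. Any remaining vertices are isolated. The nominal weights are 4 for the diagonal entry of $h$, $4-1/r$ for the path arcs, $9/2$ for the arcs from $A$ to $B$, and 1 otherwise.

Every cycle contains the whole path and an arc from $A$ to $B$. So $\Pi$ is the unique nominal optimum, and failure requires every path arc to be lighter than $X_h$. That event has probability
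$$
\int_0^1\min\Big\{1,\,x+\frac1{2r}\Big\}^r\,dx\le\frac1{r+1}+\frac1{2r}\le\frac2r .
$$
The cut array with $i=h$, $a=3$, $b=4$ and $S=\{h\to v_1\}$ accepts with probability $(1-1/r)/4\ge1/8$.

An anchored array contains the nominal weights. If it allowed any arc from $A$ to $B$ to fall below 4, changing that weight alone would make $\Pi$ nonoptimal by (E). So in an anchored allowable array, all $r^2$ of these arcs have $l_e\ge4$. Each such condition has probability at most $3/4$. ∎

## 5. Computational Complexity

We now turn to Problem 2. Call an instance *uniform* if $W$ is rational and the entries of $P$ are independent and uniform on nondegenerate intervals with rational endpoints. For these instances, Problem 2 asks for an allowable box of largest volume inside a given box of possible weights.

Let $\alpha_{\rm cut}$ be the supremum of $\alpha(\Lambda)$ over cut arrays.

**Lemma 4.** Under Assumption 1, $\alpha_{\rm cut}\ge\alpha^*/(64m)$.

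*Proof.* Let $\Lambda$ be allowable with $\alpha(\Lambda)>0$, and condition on $P\in\Lambda$. The conditional law satisfies Assumption 1 and has failure probability zero. For this law, Lemma 3 gives an eligible $i$ with $\varphi_i(b_i)=0$.

By independence, the arcs of positive capacity then contain no $i$–$z$ path, so some cut has capacity zero. By (6), its cut array has conditional acceptance probability at least $1/(64m)$. Its unconditional acceptance probability is therefore at least $\alpha(\Lambda)/(64m)$. ∎

**Theorem 5.** For uniform instances with failure probability at most $1/2$, an allowable array with $\alpha(\Lambda)\ge\alpha^*/(2^{12}m)$ can be found in polynomial time.

*Proof.* For every task $i$ and all $p,q\in\{1,\dots,2m+8\}$, do the following.

1. Find $a'$ with $2^{-p-1}\le G_i(a')<2^{-p}$. Skip this triple if $\Pr(X_i\ge a')<2^{-q}$.
2. Find $b'$ with $2^{-q-1}\le\Pr(a'\le X_i\le b')<2^{-q}$.
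3. Find a cut $S'$ of $D_i$ whose capacity under $c_{b'}$ is at most the minimum plus 1.

Return the best of the arrays $\Lambda(i,a',b',S')$.

The functions in Steps 1 and 2 are monotone and have Lipschitz constants of polynomial bit length, so bisection finds rational thresholds in polynomial time. For Step 3, compute each finite capacity to within $1/(2|\mathcal E|)$ and solve a minimum cut problem. There are $O(m^3)$ triples.

For the guarantee, Lemma 3 gives an eligible $i$ with $\varphi_i(b_i)\le2/3$. By Lemma 1(c), one of the at most $2^{m-1}$ cuts has all weights at least $b_i$ with probability at least $2^{1-m}/3$. Then (6) gives $\alpha_{\rm cut}\ge2^{-2m-7}$.

Fix a cut array $\Lambda(i,a,b,S)$ with acceptance probability at least $\alpha_{\rm cut}/2$. By (1), there are $p,q$ in the stated range with
$$
2^{-p}\le G_i(a)\le2^{1-p},\qquad 2^{-q}\le\Pr(a\le X_i\le b)\le2^{1-q}.
$$
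For this triple, monotonicity gives $a'<a$. Hence the triple is not skipped and $b'<b$, so $c_{b'}(S')\le c_b(S)+1$. The three factors in (1) decrease by factors of at most 4, 4 and 2. The output therefore has acceptance probability at least $\alpha_{\rm cut}/64$, and Lemma 4 completes the proof. ∎

A *feedback arc set* of a digraph is a set of arcs that meets every directed cycle. Approximating its minimum size within any constant factor is NP-hard under the Unique Games Conjecture (Guruswami et al., 2008). A recent preprint proves the same hardness without the conjecture (OpenAI, 2026). The following reduction is independent of both results. Together with either one, it shows that the exponent of $m$ in Theorem 5 is optimal unless $\mathrm P=\mathrm{NP}$.

**Theorem 6.** Fix $\delta\in(0,1)$. Suppose a polynomial-time algorithm finds an allowable array with $\alpha(\Lambda)\ge\alpha^*/m^{1-\delta}$ for every square uniform instance with failure probability at most $1/2$. Then minimum feedback arc set has a polynomial-time approximation with factor $10\lceil4/\delta\rceil$.

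*Proof.* Let $H$ be a simple loopless digraph on $h$ vertices that contains a cycle. Let $g\ge2$ be the least power of two with $g\ge h$, and put $t=\lceil4/\delta\rceil\ge5$ and $r=g^t$.

For each $k\in\{1,\dots,h^2\}$ we build an instance whose exchange digraph consists of $r$ disjoint copies of $H$, so that $m=rh\le g^{t+1}$. Put
$$
M=\lceil4rk/\log g\rceil,\qquad\text{so that}\qquad 4\le M\le5rk/\log g.
$$
The diagonal weights are uniform on $[1,2]$ and the arc weights are uniform on $[0,M]$. The nominal weights are the midpoints, so $\Pi$ is the unique nominal optimum. Failure requires an arc of weight below 2 in the copy that contains the largest diagonal weight. Its probability is at most $2h^2/M\le g^3/(2r)\le1/2$.

*A good array exists.* Suppose $k$ is the minimum size of a feedback arc set of $H$. Require $X_j\le2$ on the diagonal, and $X_e\ge2$ on such a set in every copy. This array is allowable, so
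$$
\alpha^*\ge(1-2/M)^{rk}\ge2^{-4rk/M}\ge1/g.
$$
Since $m^{1-\delta}\le g^{t-3}$, the algorithm returns an array with $\alpha(\Lambda)\ge g^2/r\ge4/r$. Trim it, and call an arc *blocked* if $l_e\ge1$.

*Few arcs are blocked.* Each blocked arc contributes a factor at most $1-1/M\le2^{-1/M}$ to $\alpha(\Lambda)$. So at most $M\log r\le5trk$ arcs are blocked.

*Most copies have every cycle blocked.* Let $B$ be the set of vertices that lie on a cycle of unblocked arcs, and let $v$ maximise the diagonal lower endpoint $l_v$. Suppose some $j\in B$ had $u_j>l_v$. Putting $X_j=u_j$ and all other weights at their lower endpoints would contradict allowability, by (E). So $u_j\le l_v$ for all $j\in B$, and in particular $v\notin B$.

Acceptance therefore forces $X_v$ to be the largest of $|B|+1$ independent, identically distributed continuous variables. It follows that
$$
4/r\le\alpha(\Lambda)\le1/(|B|+1).
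$$
Thus more than $r/2$ copies contain no vertex of $B$. In each of them the blocked arcs form a feedback arc set of $H$, and one of these sets has size at most $10tk$. Trying every $k$ and keeping the smallest feedback arc set found proves the theorem. ∎

**Remark 4.** The good array in this proof is anchored. So the reduction also applies to maximising acceptance probability over anchored arrays.

## 6. Conclusion

For independent continuous perturbations and a fixed failure level $0<\varepsilon\le1/2$, the best interval test for a bottleneck assignment has worst-case acceptance probability $2^{-(1+o(1))m/\log m}$. No ordering of arrays can improve this exponent, and one exclusive set with two thresholds attains it. To reach this guarantee, the intervals must be allowed to exclude the nominal weights.

Two questions remain open. Theorem 2(b) shows that a list of arrays may need $2^{(1-o(1))m/\log m}$ members to accept with constant probability, and we do not know whether $2^{O(m/\log m)}$ members always suffice. It would also be useful to know which forms of dependence between the perturbations still permit an inequality like (2).

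## Appendix A. Proof of Lemma 2

Let $\psi(y)=\ln\big(e^{-\tau h}+(1-e^{-\tau h})e^{-y}\big)$, the logarithm of the left side of (3). As the logarithm of a sum of exponentials of affine functions, $\psi$ is convex, and $\psi(0)=0$. Using $\ln(1+x)\le x$ and $e^x-1\le xe^x$,
$$
\psi(\tau)=-\tau h+\ln\big(1+e^{-\tau}(e^{\tau h}-1)\big)\le-\tau h\big(1-e^{-(1-h)\tau}\big)\le-\tau hr .
$$
Convexity gives $\psi(y)\le(y/\tau)\psi(\tau)\le-yrh$, which is (3).

With $x=e^{-(1-\theta)\tau}$, inequality (4) reads $\ln x\,\ln(1-x)\le(\ln2)^2$. This is the familiar estimate behind the optimal load of a Bloom filter. By symmetry we may take $x\le1/2$. The derivative of the left side is $u(x)/(x(1-x))$, where
$$
u(x)=(1-x)\ln(1-x)-x\ln x.
$$
We have $u(0^+)=u(1/2)=0$ and $u''(x)=1/(1-x)-1/x<0$ on $(0,1/2)$. So $u\ge0$ there, and the maximum is at $x=1/2$. ∎
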